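# Sharp error estimates for the minimum weight in some optimal design problems

Claude

*Autonomous unpublished manuscript*

We minimize the weight of a clamped beam, or of a clamped convex plate, under bounds on the design, on its gradient and on the deflection. E. Casas proved that a finite element discretization of these problems converges under a Slater condition, but gave no order of convergence. We compare the discrete and continuous minimum weights by an inequality that needs no constraint qualification.

For loads that are finite measures or belong to $H^{-1}$, the error in the minimum weight is $O(h^2)$ for the beam and, on shape regular meshes, $O(h)$ for the plate. This holds for almost every feasible deflection bound, and also whenever all the solutions satisfy the Slater condition. Examples with a constant load show that neither order can be improved. For arbitrary loads in $H^{-2}$, convergence holds for all but countably many feasible bounds.

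## 1. Setting of the problems

We study the two problems of E. Casas [6]. In both, $\Omega\subset\mathbb R^n$ is open, bounded and convex, $0<a<b$, $c>0$ and
$$U_{ad}=\{u\in C^{0,1}(\overline\Omega):\ a\le u\le b,\ |\nabla u|\le c\}.$$
Given a load $f\in H^{-2}(\Omega)$, the deflection $y_u\in H^2_0(\Omega)$ is defined by $B_u(y_u,z)=\langle f,z\rangle$ for all $z\in H^2_0(\Omega)$, where
$$B_u(y,z)=k\int_\Omega u^{n+1}Q(D^2y,D^2z)\,dx .$$
Here $k>0$ is a constant and $Q$ is specified below. For $\delta>0$ the design problem is
$$(P_\delta)\qquad \min\ J(u)=\int_\Omega u\,dx,\qquad u\in U_{ad},\quad \|y_u\|_\infty\le\delta .$$
We call its value $m(\delta)$, and put $m(\delta)=+\infty$ for every real $\delta$ for which no design is feasible.

To each structure we attach a space of loads $X$, a norm $|\cdot|_*$ for the designs, and a power $\tau$ of the mesh size $h$.

### 1.1. Beam

Here $n=1$, $\Omega=(0,L)$, $u$ is the area of the cross-section and $Q(y'',z'')=y''z''$. We put
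$$X=H^{-1}(\Omega),\qquad |w|_*=\max_{0\le x\le L}\Big|\int_0^xw\Big|,\qquad \tau=h^2 .$$

### 1.2. Plate

Here $n=2$, $u$ is the thickness, $0<\nu<1/2$ and
$$Q(D^2y,D^2z)=\nu\,\Delta y\,\Delta z+(1-\nu)\,D^2y:D^2z .$$
No smoothness of $\Gamma=\partial\Omega$ is required. We choose the origin and $\rho>0$ so that $\{|x|\le\rho\}\subset\Omega$, and we put
$$X=(W^{1,3}_0(\Omega))',\qquad |w|_*=\|w\|_{L^3(\Omega)},\qquad \tau=h .$$

In both cases $X$ is dense in $H^{-2}(\Omega)$ and contains $H^{-1}(\Omega)$ and the finite measures. The Dirac measures $\delta_{[x]}$, $x\in\Omega$, are bounded in $X$.

Casas [6, Theorem 5] proved that, if a solution satisfies a Slater condition, then the discrete problems are solvable for small $h$, their values converge, and their solutions accumulate at solutions of $(P_\delta)$. Convergence for plates under stress constraints has been studied by I. Hlaváček [11]. K. Deckelnick, M. Hinze and T. Jordan [9] obtained error estimates for the equation $\Delta(u^3\Delta y)=f$ with $y=\Delta y=0$ on $\Gamma$ and no bound on $\nabla u$. They use a reduction to a convex problem of second order, which is not available here. For convex problems with gradient constraints see S. Bartels and P. Schön [3] and H. Antil, S. Bartels, A. Kaltenbach and R. Khandelwal [2]. We know of no earlier order of convergence for $(P_\delta)$.

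Section 2 contains the estimates on the state, and Section 3 examines the function $m$. The main results are Theorems 3 and 4 in Section 4. Their sharpness is proved in Section 5.

We write $\|\cdot\|_p$ for the $L^p$ norm and $\|y\|=\|D^2y\|_2$. Elements of $H^2_0$ are extended by zero. In Sections 2–4 the constants $C$ are independent of $f$, $\delta$, $h$ and the designs.

## 2. Regularity of the state and sensitivity analysis

The forms $B_u$, $u\in U_{ad}$, are uniformly bounded and coercive, so $\|y_u\|_\infty\le C\|y_u\|\le C\|f\|_{H^{-2}}$. Loads in $X$ give more regularity.

**LEMMA 1** *For the beam, $\|y_u\|_{H^3(\Omega)}\le C\|f\|_X$ for all $u\in U_{ad}$ and $f\in X$.*

**Proof.** The function $M=ku^2y_u''$ satisfies $\|M\|_2\le C\|f\|_X$ and $M''=f$. Hence $\|M\|_{H^1}\le C\|f\|_X$. The functions $u^{-2}$ are uniformly bounded and Lipschitz, and the result follows. □

For the plate we adapt the variational difference quotients of G. Savaré [17], using contractions of $\Omega$. Given $y\in H_0^2(\Omega)$, $0<t\le1/2$ and $w\in\Omega$, let
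$$y^{t,w}(x)=y\Big(\frac{x-tw}{1-t}\Big),\qquad E_y(t)=\sup_{w\in\Omega}\|y^{t,w}-y\| .$$
By convexity $y^{t,w}\in H^2_0(\Omega)$. Since $y^{t,w}=y^{t,0}(\cdot-tw)$, we have, with norms taken on $\mathbb R^2$,
$$\|y(\cdot-\xi)-y\|\le2E_y(t)\qquad\text{if }|\xi|\le\rho t. \tag{2.1}$$

**LEMMA 2** *For the plate, if $u\in U_{ad}$, $f\in X$ and $y=y_u$, then*
$$E_y(t)\le Ct^{1/2}\|f\|_X,\qquad \|D^2y\|_3+\|\nabla y\|_\infty\le C\|f\|_X .$$

**Proof.** Assume $\|f\|_X=1$ and let $z=y^{t,w}$. A change of variables and the Lipschitz bound on $u$ give
$$B_u(z,z)=\frac{k}{(1-t)^2}\int_\Omega u((1-t)x+tw)^3\,Q(D^2y,D^2y)\,dx\le B_u(y,y)+Ct .$$
Since $B_u(z-y,z-y)=B_u(z,z)-B_u(y,y)-2\langle f,z-y\rangle$, it follows that
$$\|z-y\|^2\le C\big(t+\|\nabla(z-y)\|_3\big). \tag{2.2}$$
Differentiating $\nabla y^{t,w}$ with respect to $t$ we also obtain
$$\|\nabla(z-y)\|_p\le Ct\,\|y\|_{W^{2,p}(\mathbb R^2)},\qquad p=2,3, \tag{2.3}$$
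whenever the right-hand side is finite.

First use (2.3) with $p=2$ and the Gagliardo–Nirenberg inequality $\|g\|_3\le C\|g\|_2^{2/3}\|\nabla g\|_2^{1/3}$. Then (2.2) becomes
$$\|z-y\|^2\le C\big(t+t^{2/3}\|z-y\|^{1/3}\big),$$
so $E_y(t)\le Ct^{2/5}$. As $2/5>1/3$, (2.1) bounds $D^2y$ in $H^{1/3}(\mathbb R^2)\subset L^3(\mathbb R^2)$. Morrey's inequality then bounds $\nabla y$ in $L^\infty$.

Now (2.3) can be used with $p=3$, and (2.2) gives $E_y(t)^2\le Ct$. □

Let $G^x_u$ be the deflection for the design $u$ and the load $\delta_{[x]}$. Lemmas 1 and 2 apply to it, uniformly in $x$.

**THEOREM 1** *If $f\in X$ and $u,v\in U_{ad}$, then $\|y_u-y_v\|_\infty\le C\|f\|_X\,|u-v|_*$.*

**Proof.** The state equations give
$$y_u(x)-y_v(x)=B_v(y_u-y_v,G^x_v)=(B_v-B_u)(y_u,G^x_v). \tag{2.4}$$
For the plate, the absolute value of this is at most $C\|u-v\|_3\|D^2y_u\|_3\|D^2G_v^x\|_3$, and Lemma 2 applies.

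For the beam, (2.4) equals $\int_0^L(v-u)g$ with $g=k(u+v)\,y_u''\,(G_v^x)''$. By Lemma 1, $\|g\|_{H^1}\le C\|f\|_X$. An integration by parts bounds the integral by $(|g(L)|+\|g'\|_1)\,|u-v|_*$. □

## 3. Stability conditions

The set $U_{ad}$ is compact in $C(\overline\Omega)$. The mapping $F(u)=y_u$ is of class $C^\infty$ from the strictly positive functions of $C(\overline\Omega)$ into $H^2_0(\Omega)$ [6, Theorem 1]. Hence $(P_\delta)$ has a solution exactly when
$$\delta\ge\delta_*:=\min_{u\in U_{ad}}\|y_u\|_\infty .$$
The *Slater condition* of [6] at a solution $\bar u$ is
$$\exists u_0\in U_{ad}:\qquad \|F(\bar u)+DF(\bar u)(u_0-\bar u)\|_\infty<\delta. \tag{3.1}$$

We call $(P_\delta)$ *stable* if $\delta>\delta_*$ and $m$ is continuous at $\delta$. We call it *calm* if moreover $m(\delta')-m(\delta)=O(|\delta'-\delta|)$ as $\delta'\to\delta$. The latter is a two-sided form of a notion of F.H. Clarke [8]. The idea of obtaining it for almost every $\delta$ from monotonicity goes back to [8] and to J.F. Bonnans and E. Casas [5], where it yields Lagrange multipliers.

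**THEOREM 2** *Let $f\in H^{-2}(\Omega)$.*

1. *$(P_\delta)$ is stable for all but countably many $\delta>\delta_*$, and calm for almost every $\delta>\delta_*$.*
2. *If one solution satisfies (3.1), then $(P_\delta)$ is stable and $m(\delta-\eta)-m(\delta)=O(\eta)$ as $\eta\downarrow0$.*
3. *If $\delta\ge\delta_*$ and every solution satisfies (3.1), then $(P_\delta)$ is calm.*

**Proof.** The function $m$ is finite and nonincreasing on $[\delta_*,\infty)$. So it has at most countably many jumps and is differentiable almost everywhere. This proves the first statement.

Let $\eta_i\downarrow0$ and let $u_i$ solve $(P_{\delta+\eta_i})$. Every uniform limit point of $\{u_i\}$ is feasible for $(P_\delta)$ and has weight $\lim m(\delta+\eta_i)\le m(\delta)$. Therefore it solves $(P_\delta)$, and $m$ is continuous from the right.

Assume (3.1) at $\bar u$. Since $F$ is $C^1$, there are $\gamma,s_0>0$ such that
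$$\|F(u+s(u_0-u))\|_\infty\le(1-s)\|F(u)\|_\infty+s(\delta-\gamma) \tag{3.2}$$
for $0\le s\le s_0$ and all $u\in U_{ad}$ near $\bar u$. Moreover $J(u+s(u_0-u))\le J(u)+Cs$. The choice $u=\bar u$, $s=\eta/\gamma$ proves the second statement.

If the third statement failed, there would be $\eta_i\downarrow0$ with $(m(\delta)-m(\delta+\eta_i))/\eta_i\to\infty$. Along a subsequence, the $u_i$ converge to a solution $\bar u$. Then (3.2) with $u=u_i$ and $s=\eta_i/\gamma$ produces a design that is feasible for $(P_\delta)$. Thus $m(\delta)\le m(\delta+\eta_i)+C\eta_i/\gamma$, a contradiction. □

## 4. Numerical approximation

We keep the discretization of [6]. It consists of a domain $\Omega_h\subset\Omega$, nodes $x_j$, a set of designs $U_{adh}$ and a space $V_{0h}\subset H^2_0(\Omega_h)$, all described below. For $u\in U_{ad}$, let $y_h(u)\in V_{0h}$ solve $B_u(y_h(u),z_h)=\langle f,z_h\rangle$ for all $z_h\in V_{0h}$. The discrete problem is
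$$(P_{\delta,h})\qquad\min\ J_h(u_h)=\int_{\Omega_h}u_h\,dx,\qquad u_h\in U_{adh},\quad \max_j|y_h(u_h)(x_j)|\le\delta .$$
Its value is denoted by $m_h(\delta)$. By compactness it is attained whenever it is finite.

We first estimate the distance from $U_{ad}$ to $U_{adh}$ for each structure.

### 4.1. Beam

Take any partition $0=x_0<\dots<x_N=L$ with largest step $h$, and let $\Omega_h=\Omega$. The set $U_{adh}$ consists of the piecewise affine elements of $U_{ad}$, and $V_{0h}$ of the piecewise cubic elements of $H_0^2(\Omega)$.

The next lemma is related to the approximation of reachable sets by piecewise constant controls beyond first order; see V.M. Veliov [18]. As is usual in that subject, we compare support functions.

**LEMMA 3** *For each $u\in U_{ad}$ there is $u_h\in U_{adh}$ with $|u-u_h|_*\le2ch^2$.*

**Proof.** By the minimax theorem,
$$\min_{v\in U_{adh}}\max_{1\le j\le N}\Big|\int_0^{x_j}(u-v)\Big|=\max_g\min_{v\in U_{adh}}\int_0^Lg\,(u-v), \tag{4.1}$$
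where $g$ ranges over the functions $\sum_j\lambda_j1_{(0,x_j)}$ with $\sum_j|\lambda_j|\le1$. Fix such a $g$. Let $u^*$ maximize $w\mapsto\int gw$ over $U_{ad}$, and let $v\in U_{adh}$ be the nodal interpolant of $u^*$.

Call a *run* a maximal union $[\alpha,\beta]$ of consecutive cells on which $g$ has one strict sign. On a positive run,
$$u^*(x)=\min\{b,\ u^*(\alpha)+c(x-\alpha),\ u^*(\beta)+c(\beta-x)\},$$
because the right-hand side is the largest admissible function with the same end values. A symmetric formula holds on negative runs. So $u^*=v$ on all but at most two cells of each run, and $|u^*-v|\le ch/2$ on those cells. Hence
$$\int g\,(u-v)\le\int g\,(u^*-v)\le ch^2\sum_{\text{runs}}\max_{\text{run}}|g| .$$
The last sum is at most the variation of $g$ on $(0,\infty)$, which is at most $1$. Thus (4.1) is at most $ch^2$.

Let $u_h$ attain the minimum on the left of (4.1), and let $W(x)=\int_0^x(u-u_h)$. Since $|W''|\le2c$, the function $W$ differs from its piecewise affine interpolant by at most $ch^2/4$. □

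### 4.2. Plate

Let $\mathcal T_h$ be a conforming triangulation of a convex polygon $\Omega_h\subset\Omega$, with its boundary vertices on $\Gamma$. The largest diameter of its triangles is $h$, and all angles are at least a fixed $\theta>0$. The nodes are the vertices. We assume $0\in\Omega_h$, which holds for small $h$ when the $\Omega_h$ exhaust $\Omega$ as in [6]. Quasi-uniformity is not required.

The gauge $\mu$ of $\Omega$ is $\rho^{-1}$-Lipschitz and equals $1$ at the boundary vertices. So $\mu\ge1-h/\rho$ on $\partial\Omega_h$, and by connectedness
$$\{\mu<1-h/\rho\}\subset\Omega_h. \tag{4.2}$$
In particular $|\Omega\setminus\Omega_h|\le Ch$, and each point of $\Omega$ lies within $Ch$ of a node.

The space $V_{0h}$ consists of the piecewise quintic elements of $H^2_0(\Omega_h)$. The Argyris subspace may be used instead. The set $U_{adh}$ consists of the continuous piecewise affine functions on $\overline\Omega_h$ with $a\le u_h\le b$ and $|\nabla u_h|\le c$. Values outside $\overline\Omega_h$ do not enter $(P_{\delta,h})$. We define them by
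$$u_h(x)=\min\Big\{b,\ \min_{x'\in\overline\Omega_h}\big(u_h(x')+c|x-x'|\big)\Big\}, \tag{4.3}$$
so that $U_{adh}\subset U_{ad}$.

As observed in [6], interpolation does not preserve the bound on the gradient. If one mollifies at a scale $\epsilon$, interpolates and rescales, the standard estimates give an error $\epsilon+h/\epsilon$, hence only $h^{1/2}$. We shall instead construct a regularization $v$ whose second differences are controlled at each point by the local slack $c-|\nabla v|$.

To do so we use the sup-inf convolutions of J.M. Lasry and P.L. Lions [13], in the symmetric form of P. Bernard [4]. We replace their quadratic kernel by the convex conjugate $\varphi$ of the barrier
$$H(p)=-\log(1-|p|^2),\qquad |p|<1 .$$
The map $\nabla H(p)=2p/(1-|p|^2)$ is a diffeomorphism of the open unit disc onto $\mathbb R^2$, with inverse $\nabla\varphi$. The function $\varphi$ is smooth, radial, strictly convex and coercive, and $\varphi\ge\varphi(0)=0$. If $p=\nabla\varphi(q)$, then
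$$D^2\varphi(q)=A(p):=(D^2H(p))^{-1}=\frac{1-|p|^2}{2}\Big(I-\frac{2\,p\otimes p}{1+|p|^2}\Big). \tag{4.4}$$

The third statement below is G. Loeper's property [14] for this kernel. We verify the weak form of the condition of X.N. Ma, N.S. Trudinger and X.J. Wang [15], and then argue as Y.H. Kim and R.J. McCann [12] and C. Villani [19, Chapter 12] do.

**LEMMA 4** *Let $q\in\mathbb R^2$ and $p=\nabla\varphi(q)$.*

1. *$|q|(1-|p|)\le1$.*
2. *$\varphi(q+\xi)-\varphi(q)\le p\cdot\xi+(1-|p|)|\xi|^2$ if $|\xi|\le1$.*
3. *For each $\xi\in\mathbb R^2$, the function $p\mapsto\varphi(\nabla H(p)+\xi)-\varphi(\nabla H(p))$ has convex superlevel sets in the open unit disc.*

**Proof.** The first statement follows from $|q|(1-|p|)=2|p|/(1+|p|)$.

Next, $1-|p|^2=2/(1+\sqrt{1+|q|^2})$, and this quantity at most doubles when $q$ moves by at most $1$. By (4.4), $D^2\varphi\le(1-|p|^2)I\le2(1-|p|)I$ on the segment $[q,q+\xi]$. Taylor's formula gives the second statement.

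For the third, take a unit vector $e$ and write $p=\alpha e+\beta e^\perp$. Then
$$A_e(p):=A(p)e\cdot e=\frac{1-|p|^2}{2}+\alpha^2-\frac{2\alpha^2}{1+|p|^2},$$
$$\partial_\beta^2A_e=-1+\frac{4\alpha^2}{(1+|p|^2)^2}-\frac{16\alpha^2\beta^2}{(1+|p|^2)^3}\le0,$$
because $2|\alpha|\le1+|p|^2$. The other second derivatives of $A_e$ are bounded. Hence, for any $p,\tilde p$ in the disc,
$$A_e(\tilde p)-A_e(p)-\nabla A_e(p)\cdot(\tilde p-p)\le C\,|(\tilde p-p)\cdot e|. \tag{4.5}$$

Let $p(s)$, $0\le s\le1$, be a nonconstant affine path in the disc. Put
$$q=\nabla H(p),\qquad \tilde p=\nabla\varphi(q+\xi),\qquad \psi(s)=\varphi(q+\xi)-\varphi(q).$$
Then $q'\neq0$ and
$$\psi'=(\tilde p-p)\cdot q',\qquad \psi''=(A(\tilde p)-A(p))q'\cdot q'+(\tilde p-p)\cdot q'' .$$
From $A=(D^2H)^{-1}$ and $A(p)q'=p'$ we get, for every vector $\zeta$,
$$(DA(p)\zeta)\,q'\cdot q'=-D^3H(p)[\zeta,p',p']=-\zeta\cdot q'' .$$
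So $\psi''$ is $|q'|^2$ times the left-hand side of (4.5) with $e=q'/|q'|$. Consequently $\psi''\le C|q'|\,|\psi'|$.

By Gronwall's lemma, $\psi'$ cannot become positive after vanishing. Therefore $\psi\ge\min\{\psi(0),\psi(1)\}$. □

**LEMMA 5** *For small $h$ and each $u\in U_{ad}$ there is $u_h\in U_{adh}$ with $|u-u_h|_*\le Ch$.*

**Proof.** Dividing by $c$, we may assume $c=1$. Extend $u$ as in (4.3) to a square containing $\Omega$, and then to $\mathbb R^2$ by even reflections. The extension is $1$-Lipschitz and periodic, with values in $[a,b]$. Let $\mathbb T$ be the corresponding torus.

For $t>0$ put $\varphi_t(x)=t\varphi(x/t)$ and
$$T_t^+w(x)=\max_z\,[w(z)-\varphi_t(z-x)],\qquad T_t^-w(x)=\min_z\,[w(z)+\varphi_t(x-z)].$$
These operators are monotone. They preserve periodicity, the Lipschitz bound and the bounds $a,b$. Moreover $T_t^+T_t^-w\le w\le T_t^-T_t^+w$, and $T_t^-T_t^-=T^-_{2t}$ by convexity of $\varphi$. Hence the function
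$$v=T_t^+T_{2t}^-T_t^+u=(T_t^+T_t^-)(T_t^-T_t^+u)$$
satisfies
$$T_t^+T_t^-u\le v\le T_t^-T_t^+u. \tag{4.6}$$

*Step 1: second differences of $v$.* We claim that for each $x_0$ there is $p$ with $|p|<1$ such that
$$|v(x)-v(x_0)-p\cdot(x-x_0)|\le\frac{1-|p|}{t}\,|x-x_0|^2\qquad\text{if }|x-x_0|\le t. \tag{4.7}$$
Let $W=T_{2t}^-T_t^+u$. Choose $z_0=x_0+tq$ with $v(x_0)=W(z_0)-t\varphi(q)$, and let $p=\nabla\varphi(q)$. Using $z_0$ as a competitor gives
$$v(x_0+t\xi)\ge v(x_0)-t[\varphi(q-\xi)-\varphi(q)]. \tag{4.8}$$

For the opposite bound, let $P$ be the compact set of vectors $\nabla\varphi((z_0-z)/2t)$, where $z$ runs over the minimizers in the definition of $W(z_0)$. The one-sided derivative of $W$ at $z_0$ in a direction $e$ is $\min_{\hat p\in P}\hat p\cdot e$. Since $z_0$ maximizes $W-\varphi_t(\cdot-x_0)$, this derivative is at most $p\cdot e$ for every $e$. By separation, $p$ belongs to the convex hull of $P$.

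For each $\hat p\in P$, using the corresponding minimizer as a competitor gives
$$W(z_0+2t\zeta)-W(z_0)\le2t\,[\varphi(\nabla H(\hat p)+\zeta)-\varphi(\nabla H(\hat p))]\qquad\forall\zeta .$$
By Lemma 4.3 this also holds for $\hat p=p$. Using $2\varphi(q+\zeta)\le\varphi(q+\xi)+\varphi(q+2\zeta-\xi)$, we obtain
$$\begin{aligned}v(x_0+t\xi)&=\max_\zeta\,[W(z_0+2t\zeta)-t\varphi(q+2\zeta-\xi)]\\&\le v(x_0)+t[\varphi(q+\xi)-\varphi(q)].\end{aligned}$$
This inequality, (4.8) and Lemma 4.2 prove (4.7).

*Step 2: distance from $v$ to $u$.* We use the Jacobian bound for displacement interpolation, due to R.J. McCann [16]; see [1] for general convex costs.

The function $w=T_t^+u$ is semiconvex, because $D^2\varphi$ is bounded. By Alexandrov's theorem [19, Theorem 14.25], there is a periodic set $D$ of full measure at whose points $w$ has a second order expansion and $\nabla w$ is differentiable relative to $D$.

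Let $x\in D$ and let $z$ be a maximizer for $w(x)$. The function $u(z)-\varphi_t(z-\cdot)$ touches $w$ from below at $x$. Therefore
$$z=Z(x):=x+t\nabla H(\nabla w(x)),\qquad A+tD^2w(x)\ge0,$$
where $A=A(\nabla w(x))$. Thus $DZ=A^{-1}(A+tD^2w)$ has real nonnegative eigenvalues. For $0<s<1$, the map $Z_s=(1-s)\,\mathrm{id}+sZ$ consequently satisfies $\det DZ_s\ge(1-s)^2$.

The map $Z_s$ is injective on $D$. Indeed, suppose $Z_s(x)=Z_s(x')$, and put $d=Z(x)-x$ and $d'=Z(x')-x'$. Then
$$Z(x')-x=sd+(1-s)d',\qquad Z(x)-x'=(1-s)d+sd' .$$
Adding the maximality inequalities at $x$ and $x'$ gives
$$\varphi_t(d)+\varphi_t(d')\le\varphi_t(sd+(1-s)d')+\varphi_t((1-s)d+sd').$$
Strict convexity forces $d=d'$, hence $x=x'$.

Since $Z_s$ commutes with the periods, it is also injective on the torus. The area formula [10, 3.1.8 and 3.2.5] shows that its image there has measure at least $(1-s)^2|\mathbb T|$.

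Write $Z(x)=x+tq$. At the point $x_s=Z_s(x)$, the Lipschitz bound on $u$ and Lemma 4.1 give
$$\begin{aligned}T_t^-w(x_s)-u(x_s)&\le w(x)+t\varphi(sq)-u(x_s)\\&\le t\,[(1-s)|q|-\varphi(q)+\varphi(sq)]\\&=t\int_s^1|q|\,(1-|\nabla\varphi(\sigma q)|)\,d\sigma\le t\log(1/s).\end{aligned}$$
Taking $s=e^{-\lambda}$, we conclude that
$$|\{x\in\mathbb T:\ T_t^-T_t^+u-u>\lambda t\}|\le2e^{-\lambda}|\mathbb T|\qquad\forall\lambda>0 .$$
The same argument applied to $-u$ gives this bound for $u-T_t^+T_t^-u$. By (4.6), $\|u-v\|_{L^3(\Omega)}\le Ct$.

*Step 3: interpolation.* Take $t=2h/\sin\theta$ and let $u_h$ be the nodal interpolant of $v$. Clearly $a\le u_h\le b$.

Let $x_0$ be a vertex of a triangle, let $e_1,e_2$ be the unit vectors along its edges from $x_0$, and take $p$ from (4.7). On this triangle $|(\nabla u_h-p)\cdot e_i|\le(1-|p|)h/t$ for $i=1,2$. Hence
$$|\nabla u_h|\le|p|+\frac{2h}{t\sin\theta}(1-|p|)=1 .$$
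So $u_h\in U_{adh}$. Finally, $u_h$ and $v$ are $1$-Lipschitz on $\Omega$ and agree at the nodes, so $|u_h-v|\le Ch$ in $\Omega$. Together with Step 2 this proves the lemma. □

### 4.3. Convergence analysis

We now treat both structures together. Write $\operatorname{dist}(y,V_{0h})=\inf_{z_h\in V_{0h}}\|y-z_h\|$ and
$$N(u)=\|y_u\|_\infty,\qquad N_h(u)=\max_j|y_h(u)(x_j)| .$$

**LEMMA 6** *If $f\in X$, $u\in U_{ad}$ and $h$ is small, then*
$$\operatorname{dist}(y_u,V_{0h})\le C\tau^{1/2}\|f\|_X,\qquad |N(u)-N_h(u)|\le C\tau\|f\|_X .$$

**Proof.** Assume $\|f\|_X=1$. For the beam, the first estimate follows from Lemma 1 by Hermite interpolation.

For the plate, let $z=y_u^{t,0}$ with $t=3h/\rho$. Lemma 2 and (2.1) give
$$\|z-y_u\|\le Ch^{1/2},\qquad \|z(\cdot-\xi)-z\|\le Ch^{1/2}\quad\text{if }|\xi|\le h .$$
Let $\tilde z$ be the convolution of $z$ with a standard mollifier of radius $h$. Its support lies in $\{\mu\le1-2h/\rho\}$, so $\tilde z\in C_c^\infty(\Omega_h)$ by (4.2). The mollifier has integral one and its derivatives have integral zero. Therefore
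$$\|\tilde z-z\|+h^4\|D^6\tilde z\|_2\le Ch^{1/2}.$$
The Argyris interpolant $\Pi_h\tilde z$ belongs to $V_{0h}$ and satisfies $\|\tilde z-\Pi_h\tilde z\|\le Ch^4\|D^6\tilde z\|_2$, an estimate that holds triangle by triangle [7, Section 6.1]. This proves the first estimate.

For both structures, Galerkin orthogonality and Céa's lemma give, at every $x\in\Omega$,
$$|y_u(x)-y_h(u)(x)|\le C\operatorname{dist}(y_u,V_{0h})\operatorname{dist}(G_u^x,V_{0h})\le C\tau. \tag{4.9}$$
It remains to note that $N(u)\le\max_j|y_u(x_j)|+C\tau$. This follows from $\|y_u''\|_\infty\le C$ for the beam, and from $\|\nabla y_u\|_\infty\le C$ for the plate. □

To cover every load $f\in H^{-2}(\Omega)$ we introduce
$$\omega(\tau)=\inf_{g\in X}\big(\|f-g\|_{H^{-2}}+\tau\|g\|_X\big).$$
By density, $\omega(\tau)\to0$ as $\tau\to0$. If $f\in X$, then $\omega(\tau)\le\tau\|f\|_X$.

**THEOREM 3** *Let $\tau=h^2$ for the beam and $\tau=h$ for the plate, with meshes as in Sections 4.1 and 4.2. There are $K,h_0>0$, independent of $f$ and $\delta$, such that for all $f\in H^{-2}(\Omega)$, $\delta>0$ and $h\le h_0$,*
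$$m\big(\delta+K\omega(\tau)\big)-K\tau\ \le\ m_h(\delta)\ \le\ m\big(\delta-K\omega(\tau)\big)+K\tau. \tag{4.10}$$
*Moreover, every feasible design $u_h$ of $(P_{\delta,h})$ satisfies $\|y_{u_h}\|_\infty\le\delta+K\omega(\tau)$.*

**Proof.** Let $u,v\in U_{ad}$ satisfy $|u-v|_*\le C\tau$, with the constant of Lemma 3 or Lemma 5. For a load $g\in X$, Theorem 1 and Lemma 6 give $|N(u)-N_h(v)|\le C\tau\|g\|_X$.

As functions of the load, $N(u)$ and $N_h(v)$ are seminorms bounded by $C\|\cdot\|_{H^{-2}}$. Writing $f=g+(f-g)$, and recalling that $|\Omega\setminus\Omega_h|\le C\tau$, we obtain
$$|N(u)-N_h(v)|\le K\omega(\tau),\qquad |J(u)-J_h(v)|\le K\tau. \tag{4.11}$$

If $u_h$ is feasible for $(P_{\delta,h})$, take $u=v=u_h$ in (4.11). This gives the last assertion and the left inequality in (4.10).

For the right inequality we may assume that $m(\delta-K\omega(\tau))$ is finite. Let $u$ attain this value, and let $v\in U_{adh}$ be given by Lemma 3 or Lemma 5. By (4.11), $v$ is feasible for $(P_{\delta,h})$ and $J_h(v)\le J(u)+K\tau$. □

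**THEOREM 4** *Consider meshes as in Sections 4.1 and 4.2, with $h\to0$.*

1. *Let $f\in H^{-2}(\Omega)$ and let $(P_\delta)$ be stable. Then $(P_{\delta,h})$ has a solution $\bar u_h$ for small $h$, and $m_h(\delta)\to m(\delta)$. Every sequence of such solutions with $h\to0$ has a subsequence converging uniformly to a solution of $(P_\delta)$. This applies to all but countably many $\delta>\delta_*$, and whenever one solution satisfies (3.1).*

2. *Let $f\in X$ and let $(P_\delta)$ be calm. Then there is $C_{f,\delta}$ such that, for small $h$,*
$$\text{BEAM:}\quad|m_h(\delta)-m(\delta)|\le C_{f,\delta}\,h^2,$$
$$\text{PLATE:}\quad|m_h(\delta)-m(\delta)|\le C_{f,\delta}\,h .$$
*This applies to almost every $\delta>\delta_*$, and whenever $(P_\delta)$ is solvable and all its solutions satisfy (3.1).*

3. *If $f\in X$ and one solution satisfies (3.1), then $m_h(\delta)\le m(\delta)+C_{f,\delta}\,\tau$ for small $h$.*

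**Proof.** The statements on the values follow from (4.10) and Theorem 2. In particular $m_h(\delta)$ is finite for small $h$, so $\bar u_h$ exists.

The functions $\bar u_h$ lie in the compact set $U_{ad}$. By (4.11), any limit point $\tilde u$ satisfies $N(\tilde u)\le\delta$ and $J(\tilde u)=\lim m_h(\delta)=m(\delta)$. □

**REMARKS 1**

1. The first part of Theorem 4 contains [6, Theorem 5]. As in that result, the discrete problem uses the same bound $\delta$ as the continuous one.
2. We do not assume uniqueness, a second order condition, or any regularity of the optimal design beyond $\bar u\in U_{ad}$. The orders concern the weight and the violation of the deflection bound. No order is claimed for $\bar u_h$ itself.
3. At a jump $\delta>\delta_*$ of $m$, (4.10) only shows that the limit points of $m_h(\delta)$ lie between $m(\delta)$ and $m(\delta-)$.

## 5. Sharpness of the estimates

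**THEOREM 5** *Let $k=1$ and $f=1$. Let $\Omega=(0,2)$ for the beam, and let $\Omega$ be the unit disc for the plate. In each case there are $a,b,c,\delta$ with the following properties. Problem $(P_\delta)$ has a unique solution, and this solution satisfies (3.1). Moreover, along a sequence of meshes as in Section 4 with $h\to0$,*
$$m_h(\delta)-m(\delta)\ge\gamma\tau$$
*for some $\gamma>0$.*

We first construct the solution, for both structures at once, and then choose the meshes.

Let $x_*$ be the centre of $\Omega$. For the beam put $r=\min\{x,2-x\}$ and $\ell=1$. For the plate put $r=|x|$ and $\ell=1+|\log r|$. Given $r_2\in(0,1/8)$, let $r_1=r_2/2$ and
$$R=\{x\in\Omega:\ r_1<r<r_2\},\qquad S=\min\{(r-r_1)^+,\ r_2-r_1\}.$$
For small $\epsilon>0$ define
$$\bar u=1-\epsilon S,\qquad a=1-\epsilon(r_2-r_1),\qquad b=1,\qquad c=\epsilon,$$
$$\bar y=y_{\bar u},\qquad \bar p=G^{x_*}_{\bar u},\qquad \delta=\bar y(x_*),\qquad g=(n+1)\,\bar u^{\,n}\,Q(D^2\bar y,D^2\bar p).$$
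By symmetry these functions depend only on $r$. Let $g_0$ be the function $g$ for $\epsilon=0$; it does not depend on $r_2$. Until $\epsilon$ is fixed, the positive constants $C$ and $\gamma$ are independent of $\epsilon$.

**LEMMA 7** *For fixed $r_2$ and $\epsilon\to0$ we have $|D^2\bar y|\le C$, $|D^2\bar p|\le C\ell$ and $\|(g-g_0)/\ell\|_\infty\to0$. For small $\epsilon$, $|\bar y(x)|<\delta$ whenever $x\ne x_*$. Furthermore,*
$$\text{BEAM:}\quad g_0=\tfrac12\big((1-r)^2-\tfrac13\big)\big(\tfrac12-r\big),$$
$$\text{PLATE:}\quad g_0=\frac3{64\pi}\big[(1+\nu)(4r^2-2)\log r+3r^2-1+\nu(r^2-1)\big].$$

**Proof.** For the beam,
$$\bar u^2\bar y''=\tfrac12(1-r)^2+\alpha,\qquad \bar u^2\bar p''=\tfrac12(1-r)+\beta .$$
The conditions $\int_0^1\bar y''=\int_0^1\bar p''=0$ give $\alpha\to-1/6$ and $\beta\to-1/4$. On $(0,1)$, the function $\bar y''$ changes sign once, from positive to negative. Since $\bar y'(0)=\bar y'(1)=0$, we get $\bar y'>0$ on $(0,1)$. All the assertions follow.

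For the plate, write the radial derivative of $\bar y$, or of $\bar p$, as $r\psi(r)$. The radial and tangential eigenvalues of the Hessian are $\psi+r\psi'$ and $\psi$. Testing the state equation with radial functions gives
$$M=\bar u^3\big((1+\nu)\psi+r\psi'\big),\qquad (rM)'=\nu M+(1-\nu^2)\bar u^3\psi+\Phi,\qquad\psi(1)=0,$$
where $\Phi=r^2/2$ for $\bar y$ and $\Phi=1/(2\pi)$ for $\bar p$. For $\epsilon=0$ the solutions are $\psi_0=(r^2-1)/16$ and $\psi_0=(\log r)/(4\pi)$ respectively. They give the formula for $g_0$.

On $(0,r_1)$ the homogeneous solutions are $1$ and $r^{-2}$, and the second has infinite energy. So $\psi-\psi_0$ equals a constant $\alpha$ there. On $[r_1,1]$ the pair $(\psi,M)$ solves a linear first order system whose coefficients converge uniformly as $\epsilon\to0$. Continuous dependence gives
$$0=\psi(1)=(1+o(1))\alpha+o(1).$$
Hence $\alpha\to0$, and both $\psi-\psi_0$ and $r(\psi-\psi_0)'$ tend to zero uniformly on $(0,1]$. This proves the bounds and the convergence of $g$.

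For $\bar y$ and small $\epsilon$, it also shows that $\psi<0$ on $(0,1/2]$ and $\psi'>0$ on $[1/2,1]$. Thus $\psi<0$ on $(0,1)$, and $\bar y$ decreases strictly to $0$. □

In both cases $g_0$ is positive and strictly decreasing near $r=0$, and $g_0(r)<g_0(0+)$ for $0<r\le1$. Also $\int_\Omega g_0>0$, since this integral is $n+1$ times the central deflection for $u\equiv1$. We can therefore fix $r_2$ so small that:

- $g_0$ is positive and strictly decreasing on $(0,r_2]$;
- $g_0\le g_0(r_2)$ on $[r_2,1]$;
- $\int_\Omega g_0S>0$.

Let $\kappa$ be the mean of $g$ over $R$, and put $\Sigma(r)=\int_{r_1}^r(g(s)-\kappa)s^{n-1}ds$. Then $\Sigma(r_1)=\Sigma(r_2)=0$. By Lemma 7, for small $\epsilon$ we have $\gamma\le\kappa\le C$ and
$$g-\kappa\ge\gamma\ \text{ if }r\le r_1,\qquad g-\kappa\le-\gamma\ \text{ if }r\ge r_2,\qquad \Sigma\ge\gamma(r-r_1)(r_2-r)\ \text{ in }R. \tag{5.1}$$

Write $u\in U_{ad}$ as $u=\bar u+\epsilon w$. Then $|w|\le1$ and $|\nabla w|\le2$. Moreover $w\le0$ for $r\le r_1$, $w\ge0$ for $r\ge r_2$, and $0\le\partial_rw\le2$ in $R$. An integration by parts gives
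$$\Lambda(w):=\int_\Omega(\kappa-g)w\,dx=\int_{\Omega\setminus R}|g-\kappa|\,|w|\,dx+\int_Rr^{1-n}\,\Sigma\,\partial_rw\,dx, \tag{5.2}$$
and both integrands on the right are nonnegative.

**LEMMA 8** *For small $\epsilon$ and all $u=\bar u+\epsilon w\in U_{ad}$, we have $\Lambda(w)\ge\gamma\|w\|_\infty^2$ for the beam, $\Lambda(w)\ge\gamma\|\ell w\|_2^2$ for the plate, and*
$$y_u(x_*)-\delta+\kappa\big(J(u)-J(\bar u)\big)\ge\frac\epsilon2\Lambda(w). \tag{5.3}$$
*The design $\bar u$ is the unique solution of $(P_\delta)$, and it satisfies (3.1).*

**Proof.** On a radial segment crossing $R$, let $I=\int_{r_1}^{r_2}\partial_rw\,dr$. The signs of $w$ at the ends give $|w|\le I$ on the segment. The points within $I/8$ of the ends contribute at most $I/2$ to $I$. By (5.1), $\int_{r_1}^{r_2}\Sigma\,\partial_rw\,dr\ge\gamma I^2$.

On each component of $\Omega\setminus R$, the Lipschitz bound gives $\int|w|\ge\gamma(\sup|w|)^{n+1}$. These two facts prove the lower bound on $\Lambda$ for the beam.

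For the plate, $\ell$ is bounded outside the central disc and $w^2\le|w|$. On the central disc,
$$\int\ell^2w^2\le C\Big(\int w^4\Big)^{1/2}\le C\Big(\sup|w|^3\int|w|\Big)^{1/2}\le C\int|w| .$$
This proves the lower bound for the plate.

Next, $B_u(y_u-\bar y,z)=(B_{\bar u}-B_u)(\bar y,z)$ for all $z$, so $\|y_u-\bar y\|\le C\epsilon\|w\|_2$. By (2.4) and Lemma 7,
$$\begin{aligned}y_u(x_*)-\delta&=(B_{\bar u}-B_u)(\bar y,\bar p)+(B_{\bar u}-B_u)(y_u-\bar y,\bar p)\\&=-\epsilon\int_\Omega gw\,dx+O\big(\epsilon^2\|\ell w\|_2^2\big).\end{aligned}$$
The remainder is at most $C\epsilon^2\Lambda(w)$ in absolute value, which gives (5.3) for small $\epsilon$. Since $\bar u$ is feasible, (5.3) shows that it is the only solution.

Finally, $z=DF(\bar u)(1-\bar u)$ satisfies $z(x_*)=-\epsilon\int_\Omega gS<0$ for small $\epsilon$. As $|\bar y|$ reaches $\delta$ only at $x_*$, we have $\|\bar y+\lambda z\|_\infty<\delta$ for small $\lambda>0$. This is (3.1) with $u_0=\bar u+\lambda(1-\bar u)$. □

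**Proof of Theorem 5.** We use meshes having $x_*$ as a node. For small $h$, Theorem 4 provides a solution $u=\bar u+\epsilon w$ of $(P_{\delta,h})$. Since $y_h(u)(x_*)\le\delta$, inequality (5.3) gives
$$\kappa\big(m_h(\delta)-m(\delta)\big)\ge\frac\epsilon2\Lambda(w)-|y_u(x_*)-y_h(u)(x_*)|-\kappa\,|\Omega\setminus\Omega_h|. \tag{5.4}$$

BEAM. Choose partitions in which $r_1$ is the midpoint of a cell of length $h$. On that cell $u$ is affine, while the slope of $S$ jumps by $1$ at $r_1$. Hence $\|w\|_\infty\ge h/8$ and $\Lambda(w)\ge\gamma h^2$.

On every cell, $u^2(G_u^{x_*})''$ is affine and $u^2y_u''$ is quadratic, both with bounded coefficients, and $u^{-2}$ is within $C\epsilon h$ of a constant. The second derivative of a Hermite interpolant is the $L^2$ projection of the second derivative onto the cellwise affine functions. Therefore
$$\operatorname{dist}(G_u^{x_*},V_{0h})\le C\epsilon h,\qquad \operatorname{dist}(y_u,V_{0h})\le C(\epsilon h+h^2).$$
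By (4.9), the right-hand side of (5.4) is at least $\epsilon h^2(\gamma-C\epsilon-Ch)$. It suffices to fix $\epsilon$ small.

PLATE. Fix $\epsilon$ as in Lemma 8. For $1/d\in\mathbb N$, triangulate the hexagon $\{|x_1|,|x_2|,|x_1+x_2|\le1\}$ by the lines on which $x_1$, $x_2$ or $x_1+x_2$ belongs to $d\mathbb Z$. Refine by newest vertex bisection until the triangles meeting $\{r\ge1/3\}$ have diameter at most $d^2$. For small $d$, this leaves the triangles meeting $\{r\le1/4\}$ unchanged.

Then move the vertices by a fixed radial homeomorphism of the hexagon onto the disc. We take it to be the identity for $r\le1/2$ and a diffeomorphism on each of the six closed sectors. For small $d$ we obtain meshes as in Section 4.2, with $h=\sqrt2\,d$. The triangles meeting $\{r\ge1/2\}$ have diameter at most $h'=Ch^2$.

We first show that the last two terms of (5.4) are $O(h^{3/2})$. Inclusion (4.2) holds with $h'$ in place of $h$, so $|\Omega\setminus\Omega_h|\le Ch^2$.

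Take $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ for $r\le3/4$. The coefficients are uniformly Lipschitz and $f=1$, so interior difference quotients bound $\zeta y_u$ in $H^3$. Mollification at scale $h$ followed by interpolation gives $\operatorname{dist}(\zeta y_u,V_{0h})\le Ch$.

The $H^3$ bound also gives $E_{\zeta y_u}(t)\le Ct$, hence $E_{(1-\zeta)y_u}(t)\le Ct^{1/2}$ by Lemma 2. Apply the construction of Lemma 6 to $(1-\zeta)y_u$, with $h'$ in place of $h$. The resulting smooth function is supported in $\{r>1/2\}$, where the mesh size is at most $h'$. So $\operatorname{dist}((1-\zeta)y_u,V_{0h})\le C\sqrt{h'}\le Ch$. Now (4.9) and Lemma 6 give
$$|y_u(x_*)-y_h(u)(x_*)|\le Ch^{3/2}.$$

It remains to prove $\Lambda(w)\ge\gamma h$. Let $v=-u/\epsilon$ and $\mathbf n=x/|x|$. Then $v$ is piecewise affine, $|\nabla v|\le1$, and $\partial_rw=1-\mathbf n\cdot\nabla v$ in $R$. Fix a nonzero $\chi\in C_c^\infty(R\cap\{x_1>0,\ x_2>0\})$ and put $\sigma=\chi^2\mathbf n$. By (5.1) and (5.2),
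$$\Lambda(w)\ge\gamma\Big(\int\chi^2\,dx-\int\sigma\cdot\nabla v\,dx\Big). \tag{5.5}$$

For $x\in d\mathbb Z^2$ near the support of $\chi$, let $D_iv(x)=(v(x+de_i)-v(x))/d$, where $e_1,e_2$ is the canonical basis. The vector $(D_1v(x),D_2v(x))$ is the gradient of $v$ on one triangle, so its length is at most $1$.

Also $\partial_iv=D_iv(x)$ on the two triangles sharing the edge $[x,x+de_i]$. They form a parallelogram of area $d^2$ centred at $x+de_i/2$. With $\beta=(\partial_1\sigma_1,\partial_2\sigma_2)$, the midpoint rule gives
$$\begin{aligned}\int\sigma\cdot\nabla v\,dx&=d^2\sum_x\sum_{i=1}^2\sigma_i\big(x+\tfrac d2e_i\big)D_iv(x)+O(d^2)\\&\le d^2\sum_x\big|\sigma(x)+\tfrac d2\beta(x)\big|+Cd^2 .\end{aligned}$$
Where $\chi=0$, both $\sigma$ and $\beta$ vanish. Elsewhere, since $|\beta|\le C|\chi|$,
$$\big|\sigma+\tfrac d2\beta\big|\le\chi^2+\tfrac d2\,\mathbf n\cdot\beta+\frac{d^2|\beta|^2}{8\chi^2}\le\chi^2+\tfrac d2\,\mathbf n\cdot\beta+Cd^2 .$$
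We replace the Riemann sums by integrals, with an error $O(d^2)$, and integrate by parts:
$$\int\sigma\cdot\nabla v\,dx\le\int\chi^2\,dx-\frac d2\int\chi^2\,\frac{x_1x_2(x_1+x_2)}{|x|^4}\,dx+Cd^2 .$$
The last integral is positive. By (5.5), $\Lambda(w)\ge\gamma h$ for small $h$, and (5.4) completes the proof. □

In the plate example the error in the state at $x_*$ is $O(h^{3/2})$. The loss of order $h$ therefore comes from imposing the gradient bound on piecewise affine designs.
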